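\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ep}{\epsilon}
\newcommand{\Hu}{H^{\uparrow}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Strong subadditivity and spoiling knowledge for a quantum generalization of the averaged conditional R\'enyi entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spoiling knowledge is side information whose disclosure raises a conditional entropy. This paper determines the R\'enyi orders at which it exists in finite-dimensional quantum systems, when one conditions by comparing $\tr_A\rho_{AB}^{\alpha}$ with $\rho_B^{\alpha}$, as Watanabe did at order two. For every positive $\alpha\ne1$ and every fixed smoothing parameter in $(0,1)$, the resulting entropy of independent copies has the rate
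$\frac{1}{1-\alpha}\tr\rho_B(\log\tr_A\rho_{AB}^{\alpha}-\alpha\log\rho_B)$.
For $0<\alpha<1$ this expression is shown to be strongly subadditive, with equality exactly on quantum Markov chains. The Lieb--Ruskai inequality is the limit $\alpha\to1$. The result comes from a monotonicity theorem for an entire probability distribution, which also implies that, below order one, additional side information raises neither the first- nor the second-order term. For $\alpha>1$ strong subadditivity fails, and optimal spoiling knowledge gives the conditional von Neumann entropy as the rate. For $1<\alpha\le2$ the rate attainable with an exponentially small success probability is also found exactly.
\end{abstract}

\begin{IEEEkeywords}
Strong subadditivity; Conditional R\'enyi entropy; Spoiling knowledge; Information spectrum
\end{IEEEkeywords}

\section{Introduction}
Let $X$ be a classical source and $Y$ the side information of an adversary. Once she has seen $Y=y$, her uncertainty can be measured by the R\'enyi entropy $H_\alpha(X|Y=y)$. This is a random variable, with mean
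\begin{align}
\label{avg}
\sum_y p(y)H_\alpha(X|Y=y).
\end{align}
The privacy amplification theorem of \cite{bbcm} bounds the length of a secret key from below in terms of this variable at $\alpha=2$. The bound can be improved by telling the adversary more, because for $\alpha>1$ further side information may increase (\ref{avg}). Such information is known as spoiling knowledge \cite{bbcm,cachin}. For $\alpha<1$ there is none, since $H_\alpha$ is then concave.

Quantum side information $B$ has no value $y$ on which to condition. Watanabe \cite{wat} replaced the event $H_2(X|Y=y)\ge\lambda$ by the projection $\{\tr_A\rho_{AB}^2\le2^{-\lambda}\rho_B^2\}$, evaluated in the state $\rho_B$. He applied the resulting entropy to randomness extraction, and maximized it over additional side information in order to obtain strong subadditivity and asymptotic optimality. He asked how his construction is related to other quantities, what it becomes at other R\'enyi orders, and whether the maximization has the same effect on other entropies.

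The one-shot key length has since been characterized, up to logarithmic terms, by measured smooth entropies \cite{rt}, and much has been learned about conditional entropies themselves. In the classical case, the additive and monotone ones are built from exponential averages of the variables $H_\alpha(X|Y=y)$ and their mixtures \cite{ht,rht}. In the quantum case, the work closest to ours is the three-parameter family of Rubboli, Goodarzi and Tomamichel \cite{rgt}, which contains the usual Petz and sandwiched conditional entropies \cite{tbh}. Each member of that family generalizes one classical average. We show that Watanabe's conditioning leads to a generalization of the random variable itself, and that below order one its law is monotone.

For finite-dimensional systems we prove the following.
(i) For $0<\alpha<1$, the law of this variable obeys a data processing inequality for every operator monotone test function (Theorem~\ref{main}). Its mean $R_\alpha(A|B)$ is an additive, continuous, closed-form extension of (\ref{avg}) which is strongly subadditive, with equality exactly on Markov chains (Corollary~\ref{ssa}). The Lieb--Ruskai inequality \cite{lr} is a limiting case. The Carlen--Lieb inequality \cite{cl} for exponents below one is another consequence (Corollary~\ref{family}).
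(ii) For every positive $\alpha\ne1$, the order-$\alpha$ version of Watanabe's entropy is a quantile of the same variable, up to a change of smoothing parameter and a dimension-independent constant (Theorem~\ref{quant}). This gives its rate and second-order term at fixed $\ep\in(0,1)$. For $\alpha<1$, maximizing over side information changes neither term (Theorem~\ref{nospoil}).
(iii) For every $\alpha>1$ and fixed $\ep\in(0,1)$, the maximized entropy has the conditional von Neumann entropy as its rate. For $1<\alpha\le2$ we also find the exact rate when $1-\ep$ decays exponentially (Theorem~\ref{above}). When $\ep$ decays exponentially we obtain only a lower bound.

The proof of (i) adapts Petz's method of relative modular operators \cite{petz}. The new point is that his inequality survives a partial trace over $A$, after which a second operator monotone function can be applied. The side information used in (iii) is a quantum form of the level sets in \cite{cachin}.

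\section{Preliminaries}
All Hilbert spaces are finite-dimensional, logarithms have base $2$, and channels are completely positive and trace preserving. We write $S$ for the von Neumann entropy, $D$ for the relative entropy and $\|\cdot\|_q$ for the Schatten norms, with $\|\cdot\|=\|\cdot\|_\infty$. For Hermitian $X$ and $Y$, the spectral projection of $X-Y$ for $(-\infty,0]$ is denoted by $\{X\le Y\}$, and similarly for other inequalities.

For a state $\rho=\rho_{AB}$ and $\alpha>0$, put
\[
\Lambda_\alpha=\tr_A[\rho^\alpha].
\]
This operator has the same support as $\rho_B$. We always restrict $\cH_B$ to that support, so that both operators are invertible. For $\beta\ne1$, the optimized Petz conditional entropy \cite{tbh} is
\[
\Hu_\beta(A|B)_\rho=\frac{\beta}{1-\beta}\log Z_\beta,
\qquad Z_\beta=\tr\Lambda_\beta^{1/\beta}.
\]
It is additive on tensor products and tends to $S(A|B)_\rho$ as $\beta\to1$.

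We use three standard facts. First, for $0<s\le1$ the function $x^s$ is operator monotone, and
\begin{align}
\label{jensen}
W^\dag X^sW\le(W^\dag XW)^s
\end{align}
for $X\ge0$ and every contraction $W$. Second, each operator monotone function on $(0,\infty)$ has the form
\begin{align}
\label{loewner}
g(x)=a+bx+\int_{[0,\infty)}\Big(\frac{s}{1+s^2}-\frac1{x+s}\Big)\mu(ds)
\end{align}
with $b\ge0$ and a positive measure $\mu$ (see \cite{bhatia} for both). Third, let $G$ be a bounded holomorphic matrix function on the strip $0\le\operatorname{Re}z\le1$, let $q_0,q_1\in[1,\infty]$, and let $1/q=(1-x)/q_0+x/q_1$ with $x\in[0,1]$. The three-lines theorem (see \cite{beigi}) states that
\begin{align}
\label{lines}
\|G(x)\|_q\le\sup_{t\in\mathbb R}\|G(it)\|_{q_0}^{1-x}\,\sup_{t\in\mathbb R}\|G(1+it)\|_{q_1}^{x}.
\end{align}

Operators on $\cH_B$ form a Hilbert space under $\la K,K'\ra=\tr K^\dag K'$. Given $\alpha>0$, an operator $\Lambda>0$ and an invertible state $\tau$, consider on this space the positive operator and the unit vector
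\begin{align}
\label{defX}
X(K)=\Lambda K\tau^{-\alpha},\qquad \xi=\tau^{1/2}.
\end{align}
Let $\Gamma_\alpha(\Lambda,\tau)$ be a random variable with $\Ex\,g(\Gamma_\alpha)=\la\xi,g(X)\xi\ra$ for all $g$. If $\tau=\sum_i\tau_i|e_i\ra\la e_i|$ and $\Lambda=\sum_j\ell_j|f_j\ra\la f_j|$, then $\Gamma_\alpha=\ell_j/\tau_i^\alpha$, where $(i,j)$ has the Nussbaum--Szko{\l}a distribution $\tau_i|\la e_i|f_j\ra|^2$ \cite{ns}. Tensor products correspond to products of independent variables. Since $\xi$ commutes with $\tau$,
\begin{align}
\label{moments}
(\log X)\xi=(\log\Lambda-\alpha\log\tau)\xi .
\end{align}
Thus $\log\Gamma_\alpha$ has the same mean and variance as the observable $\log\Lambda-\alpha\log\tau$ in the state $\tau$.

\section{Strong subadditivity}
We begin with the quantum counterparts of $H_\alpha(X|Y=y)$ and of its mean.
\begin{definition}
Let $\rho$ be a state on $\cH_A\ot\cH_B$, and let $\alpha>0$, $\alpha\ne1$. Put
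\[
h_\alpha=\frac{\log\Lambda_\alpha-\alpha\log\rho_B}{1-\alpha},\qquad
\Gamma_\alpha(A|B)_\rho=\Gamma_\alpha(\Lambda_\alpha,\rho_B).
\]
The averaged conditional R\'enyi entropy and its variance are
\begin{align*}
R_\alpha(A|B)_\rho&=\tr[\rho_Bh_\alpha],\\
V_\alpha(A|B)_\rho&=\tr[\rho_Bh_\alpha^2]-R_\alpha(A|B)_\rho^2 .
\end{align*}
\end{definition}
By (\ref{moments}), these are the mean and variance of $(1-\alpha)^{-1}\log\Gamma_\alpha(A|B)_\rho$. For a classical state that variable is $H_\alpha(X|Y=y)$ with $y$ drawn from $p$, so $R_\alpha$ reduces to (\ref{avg}). The entropy $R_\alpha$ is additive on tensor products. For $\rho_{ABC}=\sum_cp_c\rho^c_{AB}\ot|c\ra\la c|$ it satisfies
\begin{align}
\label{flag}
R_\alpha(A|BC)_\rho=\sum_cp_cR_\alpha(A|B)_{\rho^c}.
\end{align}
Also, the derivative of $\tr\rho_B\log\Lambda_\alpha$ at $\alpha=1$ is $-S(AB)$, and so $R_\alpha(A|B)\to S(A|B)$ as $\alpha\to1$.

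Call a channel $\cN$ from $AB$ to $A'B'$ \emph{conditionally mixing} if there is a channel $\cF$ from $B$ to $B'$ such that
\begin{align}
\label{c1}
\tr_{A'}\circ\,\cN&=\cF\circ\tr_A,\\
\label{c2}
\cN(\id_A\ot\tau)&\le\id_{A'}\ot\cF(\tau)\quad\text{for all }\tau\ge0.
\end{align}
Examples are arbitrary channels on $B$, unital channels and isometries on $A$, and the conditionally unital semi-causal channels used to axiomatize conditional entropy in \cite{gour}. Our main result is the following.

\begin{theorem}
\label{main}
Let $0<\alpha<1$, let $\cN$ be conditionally mixing, and put $\rho'=\cN(\rho)$ and $\Lambda'_\alpha=\tr_{A'}[\rho'^\alpha]$. Let $\tau$ be a state with the same support as $\rho_B$, and $\tau'=\cF(\tau)$. Then
\begin{align}
\label{mainineq}
\Ex\,g\big(\Gamma_\alpha(\Lambda_\alpha,\tau)\big)\le
\Ex\,g\big(\Gamma_\alpha(\Lambda'_\alpha,\tau')\big)
\end{align}
for every operator monotone function $g$ on $(0,\infty)$.
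\end{theorem}
\begin{proof}
By (\ref{c1}), $\rho'_{B'}=\cF(\rho_B)$, so $\tau'$ has the same support as $\rho'_{B'}$. By (\ref{c2}), $\cN$ restricts to a channel between the spaces obtained by restricting $B$ and $B'$ to these supports. We may therefore take $\tau$ and $\tau'$ invertible.

Put $\sigma=\id_A\ot\tau$ and $\sigma'=\id_{A'}\ot\tau'$. On the Hilbert spaces of operators on $AB$ and on $A'B'$, define
\[
\Delta(Y)=\rho Y\sigma^{-1},\qquad\Delta'(Y)=\rho'Y\sigma'^{-1}.
\]
Define linear maps $W$ and $V$ by
\[
W(Y\sigma'^{1/2})=\cN^\dag(Y)\sigma^{1/2},\quad
V(K\tau'^{1/2})=\cF^\dag(K)\tau^{1/2}.
\]
The Schwarz inequality for the unital completely positive map $\cN^\dag$, together with (\ref{c2}), gives for $\zeta=Y\sigma'^{1/2}$
\begin{align*}
\|W\zeta\|_2^2&\le\tr[\cN(\sigma)Y^\dag Y]\le\|\zeta\|_2^2,\\
\la W\zeta,\Delta W\zeta\ra&=\tr[\rho\,\cN^\dag(Y)\cN^\dag(Y)^\dag]\\
&\le\tr[\rho'YY^\dag]=\la\zeta,\Delta'\zeta\ra .
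\end{align*}
So $W$ is a contraction and $W^\dag\Delta W\le\Delta'$. In the same way $V$ is a contraction. From (\ref{jensen}) we obtain Petz's inequality
\begin{align}
\label{petzineq}
W^\dag\Delta^\alpha W\le\Delta'^\alpha .
\end{align}

We now take the partial trace. Let $J(K)=\id_A\ot K$ and $J'(K)=\id_{A'}\ot K$. The adjoint of $J$ is $\tr_A$, and hence
\[
J^\dag\Delta^\alpha J(K)=\Lambda_\alpha K\tau^{-\alpha}.
\]
In other words, $J^\dag\Delta^\alpha J$ is the operator $X$ of (\ref{defX}) for $(\Lambda_\alpha,\tau)$. Likewise $X'=J'^\dag\Delta'^\alpha J'$ is that operator for $(\Lambda'_\alpha,\tau')$. The adjoint of (\ref{c1}) reads $\cN^\dag(\id\ot K)=\id\ot\cF^\dag(K)$, which means $WJ'=JV$. Multiplying (\ref{petzineq}) by $J'^\dag$ on the left and by $J'$ on the right therefore yields
\begin{align}
\label{key}
V^\dag XV\le X'.
\end{align}

Let $\xi=\tau^{1/2}$ and $\xi'=\tau'^{1/2}$. Unitality of $\cF^\dag$ gives $V\xi'=\xi$, and $\tr[\tau\cF^\dag(K)]=\tr[\tau'K]$ gives $V^\dag\xi=\xi'$. By (\ref{key}), $\la\xi,X\xi\ra\le\la\xi',X'\xi'\ra$. For $s\ge0$ we also have $V^\dag(X+s)V\le X'+s$. Restricting the first maximum below to the range of $V$, we get
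\begin{align}
\nonumber
\la\xi,(X+s)^{-1}\xi\ra
&=\max_y\big[2\operatorname{Re}\la\xi,y\ra-\la y,(X+s)y\ra\big]\\
\nonumber
&\ge\max_{y}\big[2\operatorname{Re}\la\xi',y\ra-\la y,(X'+s)y\ra\big]\\
\label{resolv}
&=\la\xi',(X'+s)^{-1}\xi'\ra .
\end{align}
Inserting these inequalities into (\ref{loewner}) proves (\ref{mainineq}).
\end{proof}

With $\tau=\rho_B$ and $g(x)=x$, the theorem is the known monotonicity of $\tr[\rho^\alpha\rho_B^{1-\alpha}]$. The logarithm gives the generalization of strong subadditivity.

\begin{corollary}
\label{ssa}
For $0<\alpha<1$, $R_\alpha(A|B)_\rho$ is concave and continuous in $\rho$, and does not decrease under conditionally mixing channels. In particular, every state $\rho_{ABC}$ satisfies
\begin{align}
\label{ssaineq}
R_\alpha(A|BC)_\rho\le R_\alpha(A|B)_\rho ,
\end{align}
with equality if and only if $S(A|BC)_\rho=S(A|B)_\rho$. For every $\alpha>1$, (\ref{ssaineq}) fails for some classical state.
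\end{corollary}
\begin{proof}
Monotonicity is Theorem~\ref{main} with $\tau=\rho_B$ and $g=\log$. The channel $\tr_C$ gives (\ref{ssaineq}), and concavity then follows from (\ref{flag}). Since $\rho_B\le\Lambda_\alpha$, for $\eta>0$ we have
\[
0\le\tr\rho_B[\log(\Lambda_\alpha+\eta)-\log\Lambda_\alpha]\le\frac{\eta\dim\cH_B}{\ln2}.
\]
Thus $R_\alpha$ is a uniform limit of continuous functions.

Suppose that equality holds in (\ref{ssaineq}). For $g=\log$, the measure in (\ref{loewner}) is a multiple of Lebesgue measure, so (\ref{resolv}) is an equality for all $s>0$. Comparing the coefficients of $s^{-2}$ as $s\to\infty$ gives
\[
\tr[\rho_{ABC}^\alpha\rho_{BC}^{1-\alpha}]=\tr[\rho_{AB}^\alpha\rho_B^{1-\alpha}].
\]
By \cite{hmpb}, a channel which preserves $\tr[\rho^\alpha\sigma^{1-\alpha}]$ for one $\alpha\in(0,1)$, where the support of $\sigma$ contains that of $\rho$, also preserves $D(\rho\|\sigma)$. Hence $S(A|BC)=S(A|B)$. Conversely, this equality implies that some channel from $B$ to $BC$ maps $\rho_{AB}$ to $\rho_{ABC}$ \cite{hjpw}. Monotonicity under that channel reverses (\ref{ssaineq}).

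For $\alpha>1$, let $B$ be trivial, let $A$ hold $n$ independent samples from a distribution $p$ which is not uniform on its support, and let $C$ hold their type. The conditional distributions are uniform on their supports. So $R_\alpha(A|C)=S(A|C)\ge nH(p)-O(\log n)$, which exceeds $nH_\alpha(p)$ for large $n$.
\end{proof}

The freedom to choose $\tau$ allows the observables $h_\alpha$ to be averaged exponentially, even over several orders at once.

\begin{corollary}
\label{family}
Let $\nu$ be a probability measure on $(0,1)$, and let $t>0$ satisfy $w=t\int\frac{\alpha}{1-\alpha}\,\nu(d\alpha)\le1$. Then
\begin{align}
\label{expavg}
\frac1t\log\tr\,2^{\,\log\rho_B+t\int h_\alpha\,\nu(d\alpha)}
\end{align}
is additive on tensor products and does not decrease under conditionally mixing channels.
\end{corollary}
\begin{proof}
On a tensor product the exponent is a sum of two local terms, which gives additivity. By (\ref{moments}),
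\[
\Ex\log\Gamma_\alpha(\Lambda_\alpha,\tau)=(1-\alpha)\tr[\tau h_\alpha]-\alpha D(\tau\|\rho_B).
\]
The Gibbs variational principle therefore expresses $t$ times (\ref{expavg}) as the maximum, over invertible states $\tau$, of
\[
\int\frac{t\,\Ex\log\Gamma_\alpha(\Lambda_\alpha,\tau)}{1-\alpha}\,\nu(d\alpha)-(1-w)D(\tau\|\rho_B).
\]
By Theorem~\ref{main} and the monotonicity of $D$, this expression does not decrease when $(\rho,\tau)$ is replaced by $(\cN(\rho),\cF(\tau))$.
\end{proof}

On classical states, (\ref{expavg}) has the form of the exponential averages in \cite{rht}. If $\nu$ is concentrated at $\beta$ and $w=1$, it equals $\Hu_\beta$. We thus recover the inequality of Carlen and Lieb \cite{cl},
\begin{align}
\label{clineq}
\Hu_\beta(A|BC)_\rho\le\Hu_\beta(A|B)_\rho\qquad(0<\beta<1).
\end{align}

For $\alpha<1$ one could also extend (\ref{avg}) variationally, by maximizing $S(A|B)_\omega-\frac\alpha{1-\alpha}D(\omega\|\rho)$ subject to $\omega_B=\rho_B$. That extension is discontinuous, and so differs from $R_\alpha$. Indeed, take $\rho=\sum_{x=0,1}p_x|x\ra\la x|\ot\psi_x$ with distinct pure states $\psi_x$ and $0<p_0<1/2$. The constraint fixes the distribution of $x$, so the maximum is $S(A|B)_\rho$. It tends to $H(p)$ as $\psi_1\to\psi_0$, whereas its value at $\psi_1=\psi_0$ is $H_\alpha(p)$.

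\section{Information spectrum entropies}
We now turn to the entropies of \cite{wat}, defined at an arbitrary order.
\begin{definition}
For $\alpha>0$, $\alpha\ne1$ and $0<\ep<1$, let
\begin{align*}
\gamma_\ep(A|B)_\rho&=\inf\big\{\gamma>0\,\big|\,\tr[\rho_B\{\Lambda_\alpha\le\gamma\rho_B^\alpha\}]\ge1-\ep\big\},\\
R_{\alpha,\ep}(A|B)_\rho&=\frac{\log\gamma_\ep(A|B)_\rho}{1-\alpha},\\
\bar R_{\alpha,\ep}(A|B)_\rho&=\sup R_{\alpha,\ep}(A|BC)_\rho .
\end{align*}
The supremum is over all extensions $\rho_{ABC}$ of $\rho_{AB}$, with no bound on the finite dimension of $C$.
\end{definition}
At $\alpha=2$ these are Watanabe's $R_\ep$ and $\bar R_\ep$. As is customary, smoothing raises the entropy for $\alpha>1$ and lowers it for $\alpha<1$.

The usual information spectrum is known to be governed by the Nussbaum--Szko{\l}a distribution \cite{th,li}. Those results do not apply here, because the projection is evaluated in a state which is neither of the two operators being compared. The next proposition takes their place. Its constants must not depend on the dimension, since $C$ is unrestricted.

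\begin{proposition}
\label{compare}
For $\alpha,\delta>0$ there are $K>1$ and $\eta>0$, depending only on $\alpha$ and $\delta$, with the following property. Let $\Lambda>0$, let $\tau$ be an invertible state, and let $\gamma>0$. Put $\Gamma=\Gamma_\alpha(\Lambda,\tau)$ and $N=\{\Lambda\le\gamma\tau^\alpha\}$. Then
\begin{align}
\label{cmpa}
\tr[\tau N]\le\Pr[\Gamma\le K\gamma]+\delta .
\end{align}
If moreover $\Pr[\gamma/K\le\Gamma\le K\gamma]\le\eta$, then
\begin{align}
\label{cmpb}
\tr[\tau N]\ge\Pr[\Gamma\le\gamma]-\delta .
\end{align}
\end{proposition}
\begin{proof}
Both assertions remain true when $K$ increases, so we may treat them separately. Rescale $\Lambda$ so that $\gamma=1$. Put $p=1/\alpha$ and $\Theta=\tau^\alpha$, so that $\tr\Theta^p=1$.

\emph{Proof of (\ref{cmpa}).} Let $s=\min\{1,p\}$, and take $X$ and $\xi$ from (\ref{defX}). From $N\Lambda N\le N\Theta N$, (\ref{jensen}) and H\"older's inequality,
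\begin{align*}
\la N\xi,X^s(N\xi)\ra&=\tr[N\Lambda^sN\Theta^{p-s}]\\
&\le\tr[(N\Theta N)^s\Theta^{p-s}]\le1 .
\end{align*}
So the component of $N\xi$ in the range of $\{X>K\}$ has norm at most $K^{-s/2}$. Let $x=\tr[\tau N]=\|N\xi\|_2^2$ and $y=\Pr[\Gamma\le K]$. Splitting the inner product along $\{X\le K\}$ and $\{X>K\}$ gives
\[
x=\la\xi,N\xi\ra\le\sqrt{xy}+K^{-s/2}.
\]
Hence $x\le y+2K^{-s/2}$, which implies (\ref{cmpa}) for large $K$.

\emph{Proof of (\ref{cmpb}).} At each scale $t>0$ we compare $\Lambda-\Theta$ with a block diagonal operator. Let $F_t=\{\Theta>t\}$ and $dm=pt^{p-1}dt$. Then, for $c>0$,
\begin{align}
\label{layers}
\int F_t\,dm=\tau,\qquad\int\tr F_{ct}\,dm=c^{-p}.
\end{align}
For a measurable family of operators $Y=(Y_t)_{t>0}$, put
\[
\|Y\|_*=\inf_{Y=Y'+Y''}\Big[\sup_t\|Y'_t\|+\Big(\int\|Y''_t\|_2^2\,dm\Big)^{1/2}\Big].
\]
This quantity satisfies the triangle inequality and is invariant under adjoints. It does not increase when $Y_t$ is multiplied on either side by contractions. By (\ref{layers}) and the Cauchy--Schwarz inequality,
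\begin{align}
\label{pairing}
\Big|\int\tr[F_tY_t]\,dm\Big|\le\|Y\|_* .
\end{align}

Let $\kappa,M>1$ be chosen later, and set $K=\kappa M$. Suppressing the index $t$, define
\begin{gather*}
E=\{\Lambda\le t/M\},\quad U=\{\Lambda>Mt\},\quad W=\id-E-U,\\
\hat\Theta=\Theta(F_{t/\kappa}-F_{\kappa t}),\qquad H=(\Lambda-\Theta)/t,\\
H'=(\Lambda-\hat\Theta)/t,\qquad H''=\big(\Lambda(\id-E)-E\hat\Theta E\big)/t .
\end{gather*}
Write $r(x)=(x-i)^{-1}$. The operator $H'-H$ is the sum of a Hermitian operator of norm at most $1/\kappa$ and one of rank $\tr F_{\kappa t}$. The first changes the resolvent by at most $1/\kappa$ in norm. The second changes it by an operator of norm at most $2$ and rank at most $\tr F_{\kappa t}$. Therefore
\begin{align}
\label{r1}
\|r(H)-r(H')\|_*\le\kappa^{-1}+2\kappa^{-p/2}.
\end{align}

Next, $r(H'')-r(H')=r(H')(H'-H'')r(H'')$, where
\[
t(H'-H'')=\Lambda E-(W+U)\hat\Theta-E\hat\Theta(W+U).
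\]
We have $\|\Lambda E\|\le t/M$ and $\|\hat\Theta\|\le\kappa t$. From $\Lambda/t=H'+\hat\Theta/t$ we get $\|r(H')\Lambda/t\|\le1+\kappa$, and so $\|r(H')U\|\le(1+\kappa)/M$. Also $\|Ur(H'')\|\le1/M$, because $H''$ acts as $\Lambda/t$ on the range of $U$. The three terms without $W$ thus contribute at most $(1+\kappa)^2/M$ in operator norm.

Each of the two remaining terms has Hilbert--Schmidt norm at most $\|W\hat\Theta\|_2/t$. Expand its square in the eigenbases of $\Lambda$ and $\Theta$. A pair of eigenvalues $\ell_j$ and $\theta_i=\tau_i^\alpha$ contributes only if $\ell_j/\theta_i\in[1/K,K]$ and $\theta_i/\kappa\le t<\kappa\theta_i$. The latter set of $t$ has $m$-measure at most $\kappa^p\tau_i$. Hence
\[
\int t^{-2}\|W\hat\Theta\|_2^2\,dm\le\kappa^{2+p}\Pr[1/K\le\Gamma\le K],
\]
and by the hypothesis on $\Gamma$,
\begin{align}
\label{r2}
\|r(H')-r(H'')\|_*\le\frac{(1+\kappa)^2}{M}+2\kappa^{1+p/2}\sqrt\eta .
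\end{align}

Now choose $L>1$ with $L^{-1}+L^{-p}\le\delta/4$. Choose a continuous function $f$ with values in $[0,1]$ and compact support in $(-\infty,0)$, equal to $1$ on $[-L,-1/L]$. By the Stone--Weierstrass theorem, $f$ is uniformly within $\delta/8$ of a polynomial in $r$ and $\bar r$. Telescoping each monomial gives
\begin{align}
\label{fdiff}
\|f(H)-f(H'')\|_*\le\delta/4+c_0\|r(H)-r(H'')\|_*,
\end{align}
where $c_0$ depends only on $p$ and $\delta$.

We have $N\ge f(H)$ and $f(H'')\ge E-G_1-G_2$, where
\[
G_1=E\{E\hat\Theta E<t/L\},\qquad G_2=\{E\hat\Theta E>Lt\}.
\]
By the min-max principle, $\tr G_2\le\tr F_{Lt}$. From $F_t-F_{\kappa t}\le\hat\Theta/t$ we obtain $\|(F_t-F_{\kappa t})G_1\|^2\le1/L$, and so $\tr[F_tG_1]\le L^{-1}\tr F_t+\tr F_{\kappa t}$. Finally, integrating in the two eigenbases,
\begin{align*}
\int\tr[F_tE]\,dm&=\Ex\max\{0,1-(M\Gamma)^p\}\\
&\ge\Pr[\Gamma<1/K]-\kappa^{-p}\\
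&\ge\Pr[\Gamma\le1]-\eta-\kappa^{-p}.
\end{align*}
Combining these bounds with (\ref{layers}), (\ref{pairing}) and (\ref{fdiff}) yields
\begin{align*}
\tr[\tau N]\ge{}&\Pr[\Gamma\le1]-\delta/2-\eta-2\kappa^{-p}\\
&-c_0\|r(H)-r(H'')\|_* .
\end{align*}
By (\ref{r1}) and (\ref{r2}), the last three error terms total at most $\delta/2$ if we take first $\kappa$ large, then $M$ large and $\eta$ small. All these choices depend only on $p$ and $\delta$.
\end{proof}

\begin{theorem}
\label{quant}
Let $\alpha>0$, $\alpha\ne1$, and let
\[
q_\ep(A|B)_\rho=\min\{\gamma\,|\,\Pr[\Gamma_\alpha(A|B)_\rho\le\gamma]\ge1-\ep\}.
\]
For each $\delta>0$ there is $c=c(\alpha,\delta)$ such that, for all states and all $\ep\in(\delta,1)$,
\begin{align}
\label{equiv}
q_\ep\le c\,\gamma_{\ep-\delta}\qquad\text{and}\qquad\gamma_\ep\le c\,q_{\ep-\delta}.
\end{align}
Consequently, for fixed $\rho$ and $\ep\in(0,1)$,
\begin{multline}
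\label{second}
R_{\alpha,\ep}(A^n|B^n)_{\rho^{\ot n}}=nR_\alpha(A|B)_\rho\\
+\operatorname{sgn}(\alpha-1)\sqrt{nV_\alpha(A|B)_\rho}\,\Phi^{-1}(\ep)+o(\sqrt n),
\end{multline}
where $\Phi$ is the standard normal distribution function.
\end{theorem}
\begin{proof}
If $\gamma$ is feasible in the definition of $\gamma_{\ep-\delta}$, then (\ref{cmpa}) gives $q_\ep\le K\gamma$. For the other inequality, consider the thresholds $\gamma=K^{3k}q_{\ep-\delta}$ with integers $0\le k\le\lceil1/\eta\rceil$. The intervals $[\gamma/K,K\gamma]$ are disjoint, so one of them has probability at most $\eta$. By (\ref{cmpb}), its threshold is feasible for $\gamma_\ep$.

For $\rho^{\ot n}$, the variable $\log\Gamma_\alpha$ is a sum of $n$ independent, identically distributed terms with mean $(1-\alpha)R_\alpha$ and variance $(1-\alpha)^2V_\alpha$. The central limit theorem gives
\[
\log q_\ep=n(1-\alpha)R_\alpha-|1-\alpha|\sqrt{nV_\alpha}\,\Phi^{-1}(\ep)+o(\sqrt n),
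\]
which holds trivially if $V_\alpha=0$. Insert this into (\ref{equiv}), and let $n\to\infty$ and then $\delta\to0$.
\end{proof}

In particular, Watanabe's entropy without additional side information has the rate $D(\rho_B\|\tr_A\rho_{AB}^2)-S(\rho_B)$. Below order one, the two preceding theorems together control every extension at once.

\begin{theorem}
\label{nospoil}
Let $0<\alpha<1$ and $0<\delta<\ep<1$. There is $c'=c'(\alpha,\delta)$ such that every state satisfies
\[
R_{\alpha,\ep}(A|B)_\rho\le\bar R_{\alpha,\ep}(A|B)_\rho\le R_{\alpha,\ep-\delta}(A|B)_\rho+c'.
\]
Hence $\bar R_{\alpha,\ep}(A^n|B^n)_{\rho^{\ot n}}$ also has the expansion (\ref{second}).
\end{theorem}
\begin{proof}
A trivial $C$ gives the first inequality. For any extension, write $\Gamma_1=\Gamma_\alpha(A|BC)$ and $\Gamma_0=\Gamma_\alpha(A|B)$, and put $d=\delta/4$. For $\gamma>0$, apply Theorem~\ref{main} to $\tr_C$ and the operator monotone function $g(x)=x/(x+\gamma/d)$. This function takes values in $[0,1]$. It is at most $d$ for $x\le\gamma$ and at least $1-d$ for $x>\gamma/d^2$. Thus
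\[
\Pr[\Gamma_1>\gamma/d^2]\le\Pr[\Gamma_0>\gamma]+2d .
\]
With $c=c(\alpha,d)$ from (\ref{equiv}), it follows that
\begin{align*}
\gamma_\ep(A|BC)&\le c\,q_{\ep-d}(A|BC)\le cd^{-2}q_{\ep-3d}(A|B)\\
&\le c^2d^{-2}\gamma_{\ep-\delta}(A|B).
\end{align*}
Take logarithms, divide by $1-\alpha$, and take the supremum over extensions. The expansion follows from (\ref{second}) on letting $\delta\to0$ after $n\to\infty$.
\end{proof}

\section{Asymptotic optimality}
By Theorem~\ref{nospoil}, the rate of $\bar R_{\alpha,\ep}$ for $\alpha<1$ is $R_\alpha(A|B)$, which can differ from $S(A|B)$ even when $B$ is trivial. Above order one, spoiling knowledge removes the dependence of the rate on $\alpha$. We first bound what any extension can achieve.

\begin{proposition}
\label{upper}
Let $0<\beta<1<\alpha$ and $0<\ep<1$. Then
\[
\bar R_{\alpha,\ep}(A|B)_\rho\le\Hu_\beta(A|B)_\rho+k\log\frac1{1-\ep}
\]
with $k=\frac{\alpha-\beta}{(\alpha-1)(1-\beta)}$. If $\alpha\le2$, this also holds with $k=\frac{\beta}{1-\beta}$.
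\end{proposition}
\begin{proof}
By (\ref{clineq}), it suffices to prove the bounds for $R_{\alpha,\ep}$ and an arbitrary state. Let $N=\{\Lambda_\alpha\le\gamma\rho_B^\alpha\}$ with $\gamma=2^{(1-\alpha)\lambda}$. We need to show that
\begin{align}
\label{goal}
\tr[\rho_BN]\le2^{(\Hu_\beta-\lambda)/k}.
\end{align}
Put $y=\tr(N\rho_B^\alpha N)^{1/\alpha}$. By (\ref{jensen}), the min-max principle and the definition of $N$,
\begin{align}
\label{ybounds}
\tr[\rho_BN]\le y\le1,\qquad\tr(N\Lambda_\alpha N)^{1/\alpha}\le\gamma^{1/\alpha}y .
\end{align}

Let $(v_j)$ be an orthonormal eigenbasis of $N\Lambda_\alpha N$ on the range of $N$. Put $x=(1-\beta)/(\alpha-\beta)$, so that $x\alpha+(1-x)\beta=1$. H\"older's inequality in the eigenbasis of $\rho$ gives
\[
\la v_j|\rho_B|v_j\ra\le\la v_j|\Lambda_\alpha|v_j\ra^{x}\la v_j|\Lambda_\beta|v_j\ra^{1-x}.
\]
Sum over $j$ and apply H\"older's inequality again. By (\ref{ybounds}) and $\sum_j\la v_j|\Lambda_\beta|v_j\ra^{1/\beta}\le Z_\beta$, we get $\tr[\rho_BN]\le\gamma^xZ_\beta^{(1-x)\beta}$. This is (\ref{goal}) with the first value of $k$.

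Now let $\alpha\le2$. Define $\iota:\cH_B\to\cH_{AB}\ot\cH_A$ by $\iota v=\sum_a|a\ra\ot v\ot|a\ra$, so that $\iota^\dag(Y\ot\id)\iota=\tr_AY$. With powers of $\rho$ taken on its support, put
\begin{align*}
T_z&=(\rho^{z/2}\ot\id)\iota,\\
G(z)&=\rho_B^{(z-1)/2}\iota^\dag\big(\rho^{(1-z(1-\beta))/2}\ot\id\big).
\end{align*}
Then $T_a^\dag T_a=\Lambda_a$ for real $a>0$. Imaginary powers are contractions, so $\|G(it)\|\le1$ and $\|G(1+it)\|_{2/\beta}\le Z_\beta^{\beta/2}$. Put $b=\beta(\alpha-1)$. From (\ref{lines}),
\[
\|G(\alpha-1)\|_{2/b}\le Z_\beta^{b/2}.
\]
Write $\alpha-b=x'\alpha+(1-x')\beta$, where $x'=\alpha(1-\beta)/(\alpha-\beta)$ lies in $(0,1)$. Apply (\ref{lines}) to $T_zN$ on the strip $\beta\le\operatorname{Re}z\le\alpha$, with Schatten indices $2/\beta$ and $2/\alpha$. By (\ref{ybounds}),
\[
\|T_{\alpha-b}N\|_{2/(\alpha-b)}\le Z_\beta^{(1-x')\beta/2}(\gamma y^\alpha)^{x'/2}.
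\]
Multiplying out gives $G(\alpha-1)T_{\alpha-b}=\rho_B^{\alpha/2}$. Since $b=(1-x')(\alpha-\beta)$, H\"older's inequality yields
\[
y^{\alpha}=\|\rho_B^{\alpha/2}N\|_{2/\alpha}^2\le Z_\beta^{\alpha(1-x')}(\gamma y^\alpha)^{x'}.
\]
Solving for $y$, we find $y\le Z_\beta\,2^{-\lambda(1-\beta)/\beta}$. By (\ref{ybounds}), this proves (\ref{goal}) with $k=\beta/(1-\beta)$.
\end{proof}

\begin{theorem}
\label{above}
Let $\rho$ be a state on $\cH_A\ot\cH_B$, let $\alpha>1$, and write $\bar R_n(\ep)=\frac1n\bar R_{\alpha,\ep}(A^n|B^n)_{\rho^{\ot n}}$. For fixed $\ep\in(0,1)$,\footnote{For $\alpha=2$ the lower bound in (\ref{rate}) is stated in \cite[Corollary~7]{wat}. The argument there passes from $PHP\le0$ to $P\le\{H\le0\}$, which need not hold when $P$ and $H$ do not commute. The proof below avoids that step.}
\begin{align}
\label{rate}
\lim_{n\to\infty}\bar R_n(\ep)=S(A|B)_\rho .
\end{align}
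For every $r>0$,
\begin{align}
\label{direct}
\liminf_{n\to\infty}\bar R_n(2^{-nr})\ge\sup_{\beta>1}\Big[\Hu_\beta(A|B)_\rho-\frac{\beta r}{\beta-1}\Big].
\end{align}
If in addition $\alpha\le2$, then
\begin{align}
\label{exponent}
\lim_{n\to\infty}\bar R_n(1-2^{-nr})=\inf_{0<\beta<1}\Big[\Hu_\beta(A|B)_\rho+\frac{\beta r}{1-\beta}\Big].
\end{align}
\end{theorem}
\begin{proof}
Proposition~\ref{upper} and the additivity of $\Hu_\beta$ give the upper bound in (\ref{exponent}). On letting $\beta\to1$, they also give the upper bound in (\ref{rate}).

For the lower bounds, write $\rho^{\ot n}=\sum_{j=1}^vp_j\Pi_j$, where the $p_j$ are the distinct positive eigenvalues. Their number $v$ is at most polynomial in $n$. Use the extension $\sum_jp_j\Pi_j\ot|j\ra\la j|_C$, and put $Q_j=\tr_{A^n}\Pi_j$. In the block $j$, the two operators to be compared are $p_j^\alpha Q_j$ and $2^{(1-\alpha)\lambda}p_j^\alpha Q_j^\alpha$. They commute, and the resulting projection is $\{Q_j\ge2^\lambda\}$.

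Let $Y_n$ take the value $\log q$ with weight $p_jq$, where $q$ runs over the positive eigenvalues of each $Q_j$, counted with multiplicity. These weights sum to one, and we have shown that
\begin{align}
\label{achieve}
\Pr[Y_n\ge nR]\ge1-\ep\quad\Longrightarrow\quad\bar R_n(\ep)\ge R .
\end{align}
For $u>-1$ and $\beta=1/(1+u)$,
\[
\Ex\,2^{uY_n}=\sum_j\tr(p_j^\beta Q_j)^{1/\beta},\quad
Z_\beta^n=\tr\Big(\sum_jp_j^\beta Q_j\Big)^{1/\beta}.
\]
Put $\phi(u)=\log Z_{1/(1+u)}$. This is a smooth function with $\phi(0)=0$ and $\phi'(0)=S(A|B)$, and $\phi(u)=u\Hu_\beta$ for $u\ne0$. The map $Q\mapsto\tr Q^{1/\beta}$ is monotone, and it is convex when $u\ge0$. Therefore
\begin{align}
\label{mgfup}
\Ex\,2^{uY_n}&\le v\,2^{n\phi(u)}&&(u>-1),\\
\label{mgflow}
\Ex\,2^{uY_n}&\ge v^{-u}2^{n\phi(u)}&&(u\ge0).
\end{align}
For $-1<u<0$, Markov's inequality and (\ref{mgfup}) give
\[
\Pr[Y_n<nR]\le v\,2^{-n\frac{\beta-1}{\beta}(\Hu_\beta-R)}.
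\]
With (\ref{achieve}), this proves (\ref{direct}). It also shows that $\Pr[Y_n\ge nR]\to1$ for every $R<S(A|B)$, which finishes the proof of (\ref{rate}).

The right-hand side of (\ref{exponent}) is $R_1=\inf_{u>0}(\phi(u)+r)/u$. By the preceding paragraph, it remains to attain each $R$ with $S(A|B)\le R<R_1$. Fix $R'\in(R,R_1)$. By (\ref{mgfup}) and (\ref{mgflow}), $\phi$ is the limit of $\frac1n\log\Ex\,2^{uY_n}$ on $[0,\infty)$, and is thus convex there. Hence
\[
\lim_{u\to\infty}\phi'(u)=\lim_{u\to\infty}\phi(u)/u\ge R_1,
\]
and some $u>0$ has $\phi'(u)=R'$. Tilt the law of $Y_n$ by the factor $2^{uY_n}$. Markov's inequality at parameters slightly above and below $u$ shows that $Y_n/n\to R'$ in probability under the tilted law. Undoing the tilt gives
\[
\liminf_{n\to\infty}\frac1n\log\Pr[Y_n\ge nR]\ge\phi(u)-uR'>-r,
\]
where the last step uses $uR'<uR_1\le\phi(u)+r$. By (\ref{achieve}), $\bar R_n(1-2^{-nr})\ge R$ for all large $n$.
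\end{proof}

The trade-off in (\ref{exponent}) is the one described by the sphere-packing function for data compression with quantum side information \cite{chdh}. Here it is exact for every $r>0$ and every bipartite state. The proof also shows that a classical register of $O(\log n)$ bits attains it, although quantum extensions of any finite size are allowed.

\section{Concluding remarks}
Order one separates two regimes for the conditioning of \cite{wat}. Above it, maximization over side information yields the von Neumann rate. Below it, the rate is already strongly subadditive, and the maximization has no effect to second order.

Several questions are left open. We have not determined the rate of $\bar R_{\alpha,\ep}$ when $\ep$ decays exponentially, which is the regime of most interest in cryptography, and we do not claim that (\ref{direct}) is tight. Our proof of (\ref{exponent}) does not extend to $\alpha>2$. The constants in Theorems~\ref{quant} and \ref{nospoil} are independent of the dimension but are not computed, and good bounds on them would be needed at finite block length. Finally, Corollary~\ref{family} covers only positive values of $t$, so it remains to be seen which of the other classical entropies of \cite{rht} can be built from the observables $h_\alpha$.

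\end{document}
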